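# Recovering Destination Laws from Tangential Barycentric Projections on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangential barycentric projection replaces the destination law of a source point by a log–exp average taken at that point. In Euclidean space the result does not depend on the source and retains only the mean. On a curved space it does depend on the source, and we ask how much this dependence reveals. On a negatively curved symmetric space of even dimension, the projections from any open set of sources determine the entire law. In odd dimension, the projections from all sources do not even determine its Monge defect. The same failure occurs for unit-determinant positive definite matrices of size at least three, and both failures come from one identity on symmetric cones. In contrast, a generic negatively curved metric determines compactly supported laws in every dimension at least two, and every irreducible symmetric space of noncompact type determines finitely supported laws. On spheres, the parity rule returns when the sources avoid the cut loci of the destinations.

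## 1 Introduction

Turning a transport plan into a map is meant to discard information. Each source point comes with a probability law of destinations, and the map keeps one point of it. In Euclidean space that point is the mean, and nothing else about the law survives.

You (2026) studies two versions of this operation on a Riemannian manifold. The intrinsic projection returns the Fréchet mean of the destination law. The variance it leaves behind is called the Monge defect. The tangential projection averages logarithms at the source and applies the exponential map. Unlike the intrinsic projection, it changes when the same law is viewed from a different source.

That work treats the difference between the two projections as approximation error. It also reports a correlation of 0.84 between the squared difference and the row-wise defect on EEG covariance data. This suggests reading the error as a signal. *If one destination law is projected from many sources, do the outputs determine its Monge defect? Do they determine the law?*

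Curvature alone does not settle the matter. In the hyperbolic plane, an arbitrarily small ball of sources determines every law with finite second moment. In hyperbolic 3-space, there are laws with arbitrarily large defects whose tangential projections agree at every source.

We prove the following.

1. On even-dimensional rank-one symmetric spaces of noncompact type, the tangential projections from any open set determine the law.
2. For a generic complete metric of negative curvature on $\mathbb R^n$, $n\ge2$, they determine every compactly supported law.
3. On odd-dimensional hyperbolic spaces, and on unit-determinant positive definite matrices of size at least three, they determine neither the law nor its defect. This completes a classification covering all noncompact rank-one symmetric spaces and all irreducible symmetric cones.
4. On a sphere, an open set of sources that avoids the cut loci of the destinations determines the law exactly when the dimension is even.
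5. A symmetric Hadamard manifold of dimension at least two distinguishes all finitely supported laws exactly when it is irreducible. For a bounded number of atoms, finitely many generic sources suffice.

Section 2 discusses related work and Section 3 sets up the problem. Sections 4 and 5 give the positive and negative results in nonpositive curvature. Section 6 treats spheres and Section 7 treats discrete couplings. Section 8 works out an example, and Section 9 describes what remains open. Proofs are in the appendix.

## 2 Background

The question joins tangent-space averaging with the inversion of distance transforms.

### 2.1 Tangent-space averages

The mean of the logarithms at a point is the negative gradient of the Fréchet functional (Karcher, 1977). Such averages convert plans into maps in linearized transport on manifolds (Sarrazin and Schmitzer, 2024) and in Riemannian entropic map estimation (Haviv et al., 2026). You (2026) identifies the tangential projection with a unit gradient step for the intrinsic objective. These works use the average as a summary of a law. We study the inverse problem.

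### 2.2 Distance transforms and parity

The expected *unsquared* distance determines a law on real hyperbolic space of any dimension and on an open hemisphere (Lyons, 2014, 2020). Those results rest on strong negative type, which the squared distance lacks. Gehér, Titkos and Virosztek (2023) recover atoms on spheres and tori from expected powers of the distance. Injectivity on the whole sphere also follows easily from the positivity argument of Schoenberg (1942), and we claim no novelty for it. We know of no earlier determination or non-determination result for the squared distance on the curved noncompact spaces treated here, or from local data on spheres.

Parity is known to decide whether certain inversion formulas are local. Examples are the cosine transform (Goodey and Weil, 1992) and Euclidean geometric distribution functions (Konen, 2025). In our problem it decides whether an inverse exists. The negative result uses the determinant identity behind the Huygens principle of Gårding (1947). The local result on spheres is an antilocality statement in the spirit of Riesz (1938). Its use of Carlson's theorem follows Paley–Wiener theory on compact symmetric spaces (Ólafsson and Schlichtkrull, 2008).

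## 3 Problem setup

### 3.1 One destination law and many sources

Let $M$ be a complete connected Riemannian manifold of dimension $n\ge2$. For $\rho\in\mathcal P_2(M)$ put

$$
F_\rho(x)=\frac12\int d(x,y)^2\,d\rho(y),\qquad V(\rho)=\min_M F_\rho .
$$

We use the same formula for $F_\sigma$ when $\sigma$ is a signed measure. If $\rho$ gives no mass to the cut locus of $x$, set

$$
m_\rho(x)=\int\log_x(y)\,d\rho(y),\qquad \widetilde B_\rho(x)=\exp_x(m_\rho(x)).
$$

At such points $F_\rho$ is differentiable and $\nabla F_\rho(x)=-m_\rho(x)$ (You, 2026).

These objects have two transport interpretations. The point $\widetilde B_\rho(x)$ is the tangential projection of the exact optimal plan from $\delta_x$ to $\rho$. The map $\widetilde B_\rho$ is the tangential projection of an independent coupling $\mu\otimes\rho$. In both cases the Monge defect is $V(\rho)$.

**Definition 1 (Indistinguishable laws).** Two laws $\rho,\rho'\in\mathcal P_2(M)$ are *indistinguishable from* an open set $U$ if $\widetilde B_\rho=\widetilde B_{\rho'}$ almost everywhere on $U$. The manifold is *determining* if laws indistinguishable from $M$ are equal.

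Multiplying the metric by a constant affects neither notion.

### 3.2 Geometric regimes

We work in two regimes.

- **(H)** $M$ is a Hadamard manifold.
- **(S)** $M$ is the unit sphere $S^n$.

In both, the question is linear.

**Lemma 2 (Reduction to the Fréchet functional).** *Assume (H) or (S), and let $U$ be open and connected. Then $\rho$ and $\rho'$ are indistinguishable from $U$ if and only if $F_\rho-F_{\rho'}$ is constant on $U$. If $U=M$, the constant is $V(\rho)-V(\rho')$.*

On a Riemannian product, $F_\rho$ depends only on the marginals of $\rho$. Products are therefore never determining.

## 4 Recovery of the destination law

### 4.1 Even-dimensional rank-one spaces

The negatively curved symmetric spaces are the real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane. These are the rank-one spaces of noncompact type. Only the real ones can have odd dimension.

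**Theorem 3 (Recovery in even dimension).** *Let $M$ be a rank-one symmetric space of noncompact type and even dimension. If $\rho,\rho'\in\mathcal P_2(M)$ are indistinguishable from some nonempty open set, then $\rho=\rho'$.*

The open set may be far from the supports, and no density is assumed. The proof applies a polynomial in the Laplacian to $d^2$ until the kernel becomes integrable. Parity enters in showing that the new kernel is not zero.

### 4.2 Generic metrics

Without symmetry, recovery is typical in every dimension. Let $\mathcal G$ be the set of complete metrics on $\mathbb R^n$ with strictly negative sectional curvature. It is open in the strong Whitney $C^\infty$ topology, and hence is a Baire space.

**Theorem 4 (Generic recovery).** *For every $n\ge2$ there is a residual set of metrics in $\mathcal G$ for which any two compactly supported laws indistinguishable from $\mathbb R^n$ are equal.*

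## 5 Loss of the Monge defect on symmetric cones

### 5.1 An operator that removes the source

Let $\Omega$ be an irreducible symmetric cone with rank $k\ge2$, Peirce constant $a$ and determinant $\det$ (Faraut and Korányi, 1994). The possibilities are:

- positive definite $k\times k$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with $a=1,2,4$;
- the exceptional cone, with $k=3$ and $a=8$;
- the Lorentz cones, with $k=2$ and any $a\ge1$.

The affine-invariant distance is $d(x,y)^2=\sum_i\log^2\lambda_i$, where the $\lambda_i$ are the roots of $\det(y-\lambda x)=0$. The cone is the Riemannian product of a line and the *slice* $\{\det=1\}$. The slice is a Hadamard symmetric space of rank $k-1$. For a Lorentz cone it is, up to scale, the real hyperbolic space $H^{a+1}$.

The line factor loses information for the trivial Euclidean reason, so we work on the slice.

**Proposition 5 (Source-free operator).** *Let $M$ be the slice, and suppose that $k\ge3$ or that $a$ is even. There are a linear differential operator $P$ on $M$ and a constant $c\neq0$ such that*

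$$
P1=0,\qquad P\big[d(x,\cdot)^2\big]\equiv c\quad\text{for every }x\in M .
$$

The formal adjoint $P^*$ produces perturbations that no source can see.

**Theorem 6 (Invisible changes of the defect).** *In the setting of Proposition 5, let $\rho\in\mathcal P_2(M)$ dominate a positive multiple of volume on an open set $W$, and let $\phi\in C_c^\infty(W)$. For small $|t|$, the measure $\rho_t=\rho+t(P^*\phi)\,\mathrm{vol}$ is a probability law, and*

$$
\widetilde B_{\rho_t}=\widetilde B_\rho\ \text{ on }M,\qquad
V(\rho_t)=V(\rho)+\frac{ct}{2}\int\phi\,d\mathrm{vol}.
$$

### 5.2 Classification

Theorems 3 and 6 leave no intermediate case.

**Corollary 7 (Dichotomy).** *Let $M$ be a rank-one symmetric space of noncompact type, or the slice of an irreducible symmetric cone of rank at least two. The following are equivalent.*

1. *Laws indistinguishable from some nonempty open set are equal.*
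2. *$M$ is determining.*
3. *Among laws with smooth compactly supported densities, $\widetilde B_\rho$ determines $V(\rho)$.*
4. *$M$ has rank one and even dimension.*

For a random matrix $Y\in\mathrm{SPD}(k)$, the tangential projections therefore determine the law of $Y/(\det Y)^{1/k}$ when $k=2$, and fail to do so for every $k\ge3$.

## 6 Spheres and the cut locus

Let $\omega$ be normalized volume on $S^n$. Identify measures with their distributional densities relative to $\omega$, and write $\rho_\ell$ for the spherical harmonic component of degree $\ell$. Put

$$
\eta=\frac{n+1}{2},\qquad \beta(\ell)=\frac{\Gamma(\ell/2)\,\Gamma(\eta)}{\Gamma(\ell/2+\eta)} .
$$

**Proposition 8 (Spherical multipliers).** *For $\ell\ge1$,*

$$
(F_\rho)_\ell=\tfrac14(-1)^\ell\beta(\ell)^2\rho_\ell .
$$

*In particular, every sphere is determining.*

This recovery uses sources antipodal to the destinations, where the tangential projection is least reliable. Once those sources are excluded, parity matters again.

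**Theorem 9 (Local recovery on spheres).** *Let $U\subset S^n$ be nonempty and open.*

1. *Let $n$ be even. Suppose that $\rho$ and $\rho'$ agree on $-U$, for instance because neither gives it mass. If they are indistinguishable from $U$, then $\rho=\rho'$.*
2. *Let $n=2p+1$ and $Q=\prod_{j=0}^{p}\big(-\Delta+4j(p-j)\big)$. Then, as distributions,*
$$
QF_\rho(x)=4^p(p!)^2\big(\rho(-x)-1\big).
$$
*If $\phi\not\equiv0$ is smooth and vanishes on $-U$, and $\rho'=\rho+(Q\phi)\omega$ is nonnegative, then $\rho'$ is a different law that is indistinguishable from $\rho$ from $U$.*

## 7 Finite rows of discrete couplings

A row of a discrete coupling is a finitely supported law. The perturbations in Theorem 6 have densities, so they say nothing about such rows. For finite rows, a product structure is the only obstruction among symmetric Hadamard manifolds.

**Theorem 10 (Recovery of finite rows).** *Let $M$ be a symmetric Hadamard manifold of dimension $n\ge2$. If $M$ is irreducible, any two finitely supported laws indistinguishable from a nonempty open set are equal. If $M$ is reducible, there are two distinct two-point laws indistinguishable from $M$.*

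The open set can be replaced by a finite one.

**Corollary 11 (Finitely many sources).** *Let $M$ be irreducible as above, and fix $N$. For almost every choice of $2N(n+1)+1$ sources, the tangential projections at those sources distinguish all laws with at most $N$ atoms.*

## 8 A closed-form example

The loss in $H^3$ can be seen by direct calculation. Fix a point $o$, let $s=d(o,x)>0$, and let $y$ be uniform on the sphere of radius $r>0$ about $o$. The cosine of the angle at $o$ is uniform on $[-1,1]$. The hyperbolic law of cosines gives

$$
\mathbb E\,d(x,y)^2=\frac{1}{2\sinh r\sinh s}\int_{|r-s|}^{r+s}u^2\sinh u\,du
=r^2+s^2+2(r\coth r-1)(s\coth s-1).
$$

Hence every law that is rotationally symmetric about $o$ satisfies

$$
F_\rho(x)=V(\rho)+\frac{s^2}{2}+\alpha\,(s\coth s-1),\qquad \alpha=\int(r\coth r-1)\,d\rho .
$$

Its tangential projections depend only on the number $\alpha$.

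Fix $\alpha>0$. For large $R$, let $\rho_R$ place mass $\alpha/(R\coth R-1)$ uniformly on the sphere of radius $R$ and the rest at $o$. All these laws have the same intrinsic projection and the same tangential projection from every source. Yet

$$
V(\rho_R)=\frac{\alpha R^2}{2(R\coth R-1)}\longrightarrow\infty .
$$

On $H^3$, the two projections together do not even bound the Monge defect.

## 9 Conclusion

The dependence of the tangential projection on its source can encode the whole destination law. It does so in even-dimensional rank-one spaces, for generic negatively curved metrics, and for finite rows in irreducible symmetric spaces. On odd-dimensional hyperbolic spaces and higher-rank cone slices, a differential identity hides the Monge defect.

The results concern exact identification. We prove no stability estimate for recovery from a small set of sources. Theorem 4 assumes compact support and uses all sources. For general laws, we have not classified the higher-rank symmetric spaces that are not slices of cones, such as the Siegel upper half-spaces.

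## References

- J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.
- L. Gårding. The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. *Ann. of Math.* 48, 1947.
- G. P. Gehér, T. Titkos and D. Virosztek. Isometric rigidity of Wasserstein tori and spheres. *Mathematika* 69, 2023.
- P. Goodey and W. Weil. Centrally symmetric convex bodies and the spherical Radon transform. *J. Differential Geom.* 35, 1992.
- D. Haviv et al. When Riemann flows with Wasserstein: generative modeling of probability distributions on manifolds. arXiv:2609.25659, 2026.
- S. Helgason. *Geometric Analysis on Symmetric Spaces*, 2nd edition. AMS, 2008.
- H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30, 1977.
- D. Konen. PDE characterization of geometric distribution functions and quantiles. *Bernoulli*, 2025.
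- R. Lyons. Hyperbolic space has strong negative type. *Illinois J. Math.* 58, 2014.
- R. Lyons. Strong negative type in spheres. *Pacific J. Math.* 307, 2020.
- C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* 10, 1957.
- G. Ólafsson and H. Schlichtkrull. A local Paley–Wiener theorem for compact symmetric spaces. *Adv. Math.* 218, 2008.
- M. Riesz. Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* 9, 1938.
- C. Sarrazin and B. Schmitzer. Linearized optimal transport on manifolds. *SIAM J. Math. Anal.* 56, 2024.
- I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- K. You. Barycentric projections of optimal transport plans on Riemannian manifolds. arXiv preprint, June 2026.

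## A Proofs

### A.1 Proof of Lemma 2

Under (H), $\exp_x$ is injective. Under (S), $m_\rho(x)$ is defined unless $-x$ is an atom of $\rho$. It then lies in the open ball of radius $\pi$, on which $\exp_x$ is injective. In both regimes, equality of the projections at $x$ is therefore equivalent to $\nabla F_\rho(x)=\nabla F_{\rho'}(x)$.

The difference $F_\rho-F_{\rho'}$ is locally Lipschitz. Its gradient vanishes almost everywhere on $U$ exactly when it is constant there. Taking minima gives the last assertion. ∎

### A.2 Proof of Theorem 3

After scaling the metric, the Laplacian acts on functions of $r=d(\cdot,y)$ by

$$
L=\partial_r^2+\big((n-1)\coth r+q\tanh r\big)\partial_r,\qquad q\in\{0,1,3,7\}.
$$

Put $h=n-1+q$. Spheres have area $O(e^{hr})$. Let $\sigma=\rho-\rho'$.

**Step 1: $F_\sigma$ is constant on $M$.** The function $u_y=\cosh^2d(\cdot,y)$ satisfies

$$
\Delta u_y=2(h+2)u_y-2(q+1).
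$$

Thus all $u_y$ solve the same homogeneous elliptic equation $\Delta(\Delta-2h-4)u=0$, whose coefficients are analytic.

Fix $x_0$. On the unit ball about $x_0$ we have $0<u_y/u_y(x_0)\le e^2$. By interior analytic estimates (Morrey and Nirenberg, 1957), these quotients extend holomorphically to one complex neighborhood of $x_0$, with a bound independent of $y$. Shrink the neighborhood so that $|u_y/u_y(x_0)-1|\le\frac12$. Then $\operatorname{Re}u_y\ge\frac12$ there.

The function $(\operatorname{arcosh}\sqrt u)^2$ is holomorphic for $\operatorname{Re}u>0$, and is $O(1+\log^2|u|)$ for $\operatorname{Re}u\ge\frac12$. So $d(\cdot,y)^2$ extends to the same neighborhood with modulus at most $C(1+d(x_0,y)^2)$.

It follows that $F_\sigma$ is real analytic and may be differentiated under the integral. By Lemma 2 it is constant on a ball, hence everywhere.

**Step 2: an integrable kernel.** Let $\mathcal A_j$ be the space of functions

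$$
e^{-2jr}\sum_{i=0}^2r^if_i(e^{-2r}),\qquad f_i\text{ holomorphic in the unit disc}.
$$

The first-order coefficient of $L$ is holomorphic in $e^{-2r}$ on that disc and equals $h$ at the center. Hence $L$ preserves each $\mathcal A_j$. For $\lambda_j=4j^2-2jh$ and a polynomial $w$ of degree at most two,

$$
(L-\lambda_j)(e^{-2jr}w)\equiv e^{-2jr}\big(w''+(h-4j)w'\big)\pmod{\mathcal A_{j+1}} .
$$

The degree drops, so $(L-\lambda_j)^3\mathcal A_j\subset\mathcal A_{j+1}$. Set

$$
R(z)=\prod_{j=0}^{h}(z-\lambda_j)^3,\qquad \kappa=R(L)\,r^2\in\mathcal A_{h+1}.
$$

The function $\kappa(d(\cdot,y))$ is smooth, bounded and integrable on $M$. Since $R(0)=0$, Step 1 gives

$$
K\sigma(x):=\int\kappa(d(x,y))\,d\sigma(y)=2R(\Delta)F_\sigma(x)=0 . \tag{1}
$$

**Step 3: $\kappa\not\equiv0$.** The function $\kappa$ is meromorphic in $r\in\mathbb C$. Substitute $r=i\pi+s$. By periodicity, $L$ has the same expression in $s$, and it preserves even and odd functions of $s$. Since $r^2=(s^2-\pi^2)+2\pi is$, the odd part of $\kappa$ is $2\pi i\,R(L)s$.

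If a meromorphic function has the form $w=s^j(1+O(s^2))$, then

$$
Lw=j(j+n-2)s^{j-2}+O(s^j).
$$

For odd $j$ and even $n$, the leading coefficient is nonzero. By induction, $L^Ns$ has exact order $1-2N$ at zero. The highest power of $L$ in $R(L)s$ therefore cannot cancel, and $\kappa\not\equiv0$.

**Step 4: deconvolution.** We use the Plancherel theorem for the Helgason–Fourier transform (Helgason, 2008, Chapter III). It represents $K$ on $L^2(M)$ as multiplication by the spherical transform $\widehat\kappa(\lambda)$, $\lambda\in\mathbb R$, with an absolutely continuous Plancherel measure.

The spherical functions are bounded by one for $|\operatorname{Im}\lambda|\le h/2$, so $\widehat\kappa$ is holomorphic inside this strip. It is not identically zero by Step 3. Its real zeros are thus discrete, and $K$ is injective on $L^2(M)$.

Let $K_\varepsilon$ be convolution with a smooth, compactly supported, radial approximate identity. Then $K_\varepsilon\sigma\in L^1\cap L^\infty\subset L^2$. Radial convolutions commute, so (1) gives $KK_\varepsilon\sigma=0$. Hence $K_\varepsilon\sigma=0$, and letting $\varepsilon\to0$ gives $\sigma=0$. ∎

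### A.3 Proof of Theorem 4

For a closed Euclidean ball $D$ centered at zero with integer radius, let $S_g(D)\subset C(D)$ be the closed span of $1$ and the differences

$$
d_g(x,\cdot)^2-d_g(x',\cdot)^2,\qquad x,x'\in\mathbb R^n .
$$

For $f\in C(D)$, the function $g\mapsto\operatorname{dist}(f,S_g(D))$ is an infimum of continuous functions. It is therefore upper semicontinuous, and continuous at a residual set of metrics.

Intersect these residual sets over all $D$ and over a countable dense set of $f$. The distance is 1-Lipschitz in $f$, so every $g$ in the intersection has the property

$$
g_i\to g,\quad f_i\in S_{g_i}(D),\quad f_i\to f\quad\Longrightarrow\quad f\in S_g(D). \tag{2}
$$

Fix such a $g$ and write $d=d_g$.

**Step 1: first variation.** Let $\phi\in C_c^\infty$ and $g_t=(1+t\phi)g$, with $t\|\phi\|_{C^1}$ small. Uniformly for $x,y$ in a compact set,

$$
d_{g_t}(x,y)^2=d(x,y)^2+t\,d(x,y)\int_{[x,y]}\phi\,ds+O\big(t^2\|\phi\|_{C^1}^2\big). \tag{3}
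$$

The upper bound follows by evaluating the $g_t$-energy on the $g$-geodesic $\gamma:[0,1]\to M$ from $x$ to $y$.

For the lower bound, let $\zeta$ be another path from $x$ to $y$, with excess energy $e=\int_0^1|\dot\zeta|^2-d(x,y)^2$. Then $\int_0^1(|\dot\zeta|-d(x,y))^2\le e$, and the CAT(0) inequality gives $d(\zeta(s),\gamma(s))^2\le s(1-s)e$. Consequently

$$
\Big|\int_0^1\phi(\zeta)|\dot\zeta|^2-\int_0^1\phi(\gamma)|\dot\gamma|^2\Big|\le C\|\phi\|_{C^1}(e+\sqrt e).
$$

Minimizing $e-Ct\|\phi\|_{C^1}(e+\sqrt e)$ over $e\ge0$ proves (3).

**Step 2: directional test functions.** Fix $x$ and a smooth function $\Psi$ on the unit sphere of $T_xM$. Write $\theta(y)$ for the direction of $\log_xy$. We claim that

$$
d(x,\cdot)\,\Psi(\theta(\cdot))\in S_g(D). \tag{4}
$$

Given $N\ge4$, choose $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$ and $\int s^j\chi(s)\,ds=0$ for $1\le j\le 2N+n$. Define $w(s\theta)=\chi(s)\Psi(\theta)$ on $T_xM$. Since $n\ge2$, all moments of $w$ of order less than $2N$ vanish, including its integral. Choose a mollifier $\phi_0$, supported in the unit ball, such that

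$$
\Psi_N(\theta):=\int_0^\infty(w*\phi_0)(s\theta)\,ds
$$

is within $1/N$ of $\Psi$ uniformly.

For small $\delta$, put $\phi=\phi_0(\log_x(\cdot)/\delta)$, $t=\delta^N$ and $x_v=\exp_x(-\delta v)$. Since $\int w=0$, the function

$$
f_\delta(y)=\frac1{t\delta}\int w(v)\,d_{g_t}(x_v,y)^2\,dv
$$

belongs to $S_{g_t}(D)$.

Insert (3). The first term contributes $O(\delta^{N-1})$, by Taylor expansion and the vanishing moments. The remainder contributes $O(\delta^{N-3})$.

For the middle term, rescale normal coordinates by $1/\delta$. The segment $[x_v,y]$ converges to the ray $-v+s\theta(y)$, uniformly for $y\in D$ away from $x$. There the middle term tends to $d(x,y)\Psi_N(\theta(y))$. Near $x$ it is $O(d(x,y)+\delta)$, because a geodesic spends length at most $2\delta$ in the support of $\phi$. Hence the convergence is uniform on $D$.

Finally, $\|t\phi\|_{C^{N-1}}=O(\delta)$, and the supports stay in a fixed compact set. Let $N\to\infty$, choosing $\delta$ small enough for each $N$. The perturbed metrics converge to $g$ in $\mathcal G$, and (2) gives (4).

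**Step 3: inversion.** Let $\sigma$ be the difference of two indistinguishable laws supported in $D$. By Lemma 2, $\sigma$ annihilates $S_g(D)$.

Taking $\Psi=1$ in (4) gives $\int d(x,y)\,d\sigma(y)=0$ for all $x$. The kernel $d$ is smooth off the diagonal. Near the diagonal it has the form $\big(G_{ij}(x,y)(x-y)^i(x-y)^j\big)^{1/2}$, with $G$ smooth and positive definite. It is thus the kernel of a pseudodifferential operator whose principal symbol is a nonzero multiple of $|\xi|^{-n-1}$. By elliptic regularity, $\sigma=u\,\mathrm{vol}$ with $u\in C_c^\infty$.

Now use all $\Psi$ in (4) and integrate in polar coordinates. Along every unit-speed geodesic $\gamma$,

$$
\int_\tau^\infty(s-\tau)^nJ(\tau,s)\,u(\gamma(s))\,ds=0\qquad\text{for all }\tau .
$$

Here $J$ is the Jacobian of the exponential map, so it is smooth and $J(\tau,\tau)=1$. Differentiating $n+1$ times gives

$$
u(\gamma(\tau))=\int_\tau^\infty J_1(\tau,s)\,u(\gamma(s))\,ds
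$$

with $J_1$ smooth. Since $u(\gamma(s))=0$ for large $s$, Gronwall's inequality gives $u\circ\gamma=0$. Therefore $\sigma=0$. ∎

### A.4 Proof of Proposition 5

The constant-coefficient operator $\det(\partial)$ satisfies the Bernstein identity (Faraut and Korányi, 1994, Chapter VII):

$$
\det(\partial)\,(\det y)^s=b(s)(\det y)^{s-1},\qquad b(s)=\prod_{j=0}^{k-1}\Big(s+\frac{ja}{2}\Big).
$$

The roots of $b$ are simple. Under our hypothesis, one of them is a negative integer. Let $N$ be the least positive integer with $b(-N)=0$, and put

$$
\mathcal D=(\det y)^{N+1}\det(\partial)^{N+1}.
$$

Then $\mathcal D(\det y)^s=b(s)b(s-1)\cdots b(s-N)\,(\det y)^s$. Exactly the first and last factors vanish at $s=0$, so their product is $b_2s^2+O(s^3)$ with $b_2\ne0$. Expanding in $s$ gives

$$
\mathcal D1=0,\qquad \mathcal D\log\det y=0,\qquad \mathcal D(\log\det y)^2=2b_2 . \tag{5}
$$

The operator $\det(\partial)^{N+1}$ is translation invariant and homogeneous. Hence $\mathcal D$ also annihilates $\log\det(y+tx)$ and $\log\det(ty+x)$, for all $x\in\Omega$ and $t>0$.

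For $\lambda>0$,

$$
\log^2\lambda=\int_0^\infty\log\frac{(\lambda+t)(1+\lambda t)}{\lambda(1+t)^2}\,\frac{dt}{t}.
$$

Indeed, both sides vanish at $\lambda=1$ and have derivative $2\lambda^{-1}\log\lambda$. Summing over the relative eigenvalues gives

$$
d(x,y)^2=\int_0^\infty\log\frac{\det(y+tx)\det(ty+x)}{(1+t)^{2k}\det x\,\det y}\,\frac{dt}{t}.
$$

The integral converges locally uniformly in $y$, and $\mathcal D$ annihilates the integrand. Passing to the limit in distributions yields $\mathcal D\,d(x,\cdot)^2=0$ on $\Omega$.

Write $\bar y=y/(\det y)^{1/k}$. Define $Pf$ to be the restriction to $M$ of $\mathcal D[f(\bar y)]$. This is a differential operator on $M$ with $P1=0$. For $x\in M$,

$$
d(x,\bar y)^2=d(x,y)^2-\frac1k(\log\det y)^2 .
$$

By (5), $P\,d(x,\cdot)^2=-2b_2/k\ne0$. ∎

### A.5 Proofs of Theorem 6 and Corollary 7

The function $P^*\phi$ is bounded and supported in $W$. Its integral is $\int\phi\,P1\,d\mathrm{vol}=0$. Thus $\rho_t$ is a probability law for small $|t|$. For every $x$,

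$$
F_{\rho_t}(x)-F_\rho(x)=\frac t2\int\phi\,P[d(x,\cdot)^2]\,d\mathrm{vol}=\frac{ct}2\int\phi\,d\mathrm{vol}.
$$

Lemma 2 now gives Theorem 6.

In Corollary 7, Theorem 3 shows that statement 4 implies statement 1. Statement 1 implies 2, and 2 implies 3. If statement 4 fails, then $M$ is an odd-dimensional real hyperbolic space or the slice of a cone with $k\ge3$. In the first case it is, up to scale, the slice of a Lorentz cone with even $a$. In both cases, Theorem 6 with $\int\phi\,d\mathrm{vol}\ne0$ shows that statement 3 fails. ∎

### A.6 Proof of Proposition 8

The function $f(z)=\arccos^2(-z)$ satisfies $(1-z^2)f''-zf'=2$ and $f'(0)=\pi$. Its Taylor coefficients are therefore

$$
c_j=\frac{2^{j-1}\Gamma(j/2)^2}{j!},\qquad j\ge1 .
$$

They are positive, and they are summable because $f(1)$ is finite.

By the Funk–Hecke formula, the kernel $\langle x,y\rangle^j$ acts on harmonics of degree $\ell$ by

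$$
\frac{j!\,\Gamma(\eta)}{2^j\,i!\,\Gamma(\ell+i+\eta)}\qquad\text{if }j=\ell+2i,\ i\ge0,
$$

and by zero otherwise. For $\ell\ge1$, Gauss's summation of ${}_2F_1(1)$ shows that $f(\langle x,y\rangle)$ acts by

$$
\frac{\Gamma(\eta)}2\sum_{i\ge0}\frac{\Gamma(\ell/2+i)^2}{i!\,\Gamma(\ell+\eta+i)}=\frac12\beta(\ell)^2 .
$$

Since $d(x,y)^2=f(\langle -x,y\rangle)$, the multiplier formula follows. None of the multipliers vanishes, so Lemma 2 shows that $S^n$ is determining. ∎

### A.7 Proof of Theorem 9

**Even dimension.** Shrink $U$ to a ball and let $\sigma=\rho-\rho'$. By Lemma 2, $F_\sigma$ equals a constant $C$ on $U$. Put $f(z)=F_\sigma(-z)-C$. Both $\sigma$ and $f$ vanish on $-U$. Fix $x\in U$. Both are then supported in a cap $\{d(x,\cdot)\le R\}$ with $R<\pi$.

The normalized zonal harmonic of degree $\ell$ has the Mehler–Dirichlet representation

$$
\varphi_\ell(r)=C_n(\sin r)^{2-n}\int_0^r(\cos t-\cos r)^{(n-3)/2}\cos\Big(\big(\ell+\tfrac{n-1}2\big)t\Big)\,dt .
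$$

This extends $\varphi_\ell(r)$ to an entire function of $\ell$. It is invariant under $\ell\mapsto1-n-\ell$, and is $O(e^{R|\operatorname{Im}\ell|})$ uniformly for $r\le R$. The transforms

$$
\widehat\sigma(\ell)=\int\varphi_\ell(d(x,y))\,d\sigma(y),\qquad
\widehat f(\ell)=\int\varphi_\ell(d(x,y))f(y)\,d\omega(y)
$$

inherit these properties. By Proposition 8,

$$
4\widehat f(\ell)=\beta(\ell)^2\,\widehat\sigma(\ell) \tag{6}
$$

for all integers $\ell\ge1$.

The beta integral shows that $\beta$ is holomorphic and bounded on $\operatorname{Re}\ell\ge1$. Carlson's theorem says that a function holomorphic on this half-plane, of exponential type less than $\pi$, and zero at the integers, vanishes identically. So (6) is an identity of meromorphic functions on $\mathbb C$.

If $\widehat\sigma\not\equiv0$, then $\beta^2$ is invariant under $\ell\mapsto1-n-\ell$. But $\eta$ is not an integer, so $\beta$ has a pole at every negative even integer, while it has none in $\operatorname{Re}\ell>0$. This is a contradiction.

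Hence $\sigma_\ell(x)=0$ for all $\ell$ and all $x\in U$. Spherical harmonics are analytic, so $\sigma=0$.

**Odd dimension.** Here $\eta=p+1$. On harmonics of degree $\ell\ge1$, the operator $Q$ acts by

$$
\prod_{j=0}^p(\ell+2j)(\ell+2p-2j)=\frac{4^{p+1}(p!)^2}{\beta(\ell)^2},
$$

and it annihilates constants. Proposition 8 gives the stated formula for $QF_\rho$. It also gives

$$
F_{(Q\phi)\omega}(x)=4^p(p!)^2\Big(\phi(-x)-\int\phi\,d\omega\Big),
$$

which is constant on $U$. The function $Q\phi$ has integral zero, and it is nonzero because $\phi$ is not constant. Lemma 2 completes the proof. ∎

### A.8 Proof of Theorem 10

On a product, choose $y_1\ne y_2$ in one factor and $z_1\ne z_2$ in the other. The uniform laws on $\{(y_1,z_1),(y_2,z_2)\}$ and $\{(y_1,z_2),(y_2,z_1)\}$ have the same marginals, and hence the same Fréchet functional.

Now let $M=G/K$ be irreducible, with base point $o$ and $G$ the identity component of the isometry group. Suppose the difference of the two laws is $\sigma=\sum_jw_j\delta_{y_j}\ne0$, with distinct points $y_j=g_jo$ and nonzero weights. By analyticity, $F_\sigma$ is constant on $M$.

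Along a ray $\gamma$ with Busemann function $b$, we have $d(\gamma(t),y)^2=t^2+2tb(y)+o(t)$. Since $\sum_jw_j=0$, it follows that

$$
\sum_jw_j\,b(y_j)=0\quad\text{for every Busemann function }b. \tag{7}
$$

Write $G=NAK$ for an Iwasawa decomposition. Let $v$ be a unit vector spanning the top exterior power of $\mathfrak n$ inside $\Lambda\mathfrak g$, for a $K$-invariant inner product. The group $N$ fixes $v$, and $A$ scales it by the exponential of the sum of the positive roots. Hence $go\mapsto\log\|g^{-1}v\|$ is a positive multiple of a Busemann function. Applying (7) to its translates gives

$$
\sum_jw_j\log q_j(g)=0\quad(g\in G),\qquad q_j(g)=\|g_j^{-1}gv\|^2 .
$$

Each $q_j$ extends to a nonconstant regular function on the connected complex adjoint group $G_{\mathbb C}$, in which $G$ is Zariski dense. It is left invariant under the stabilizer $K_j$ of $y_j$. Differentiating and extending gives

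$$
\sum_jw_j\,\frac{dq_j}{q_j}=0\quad\text{on }G_{\mathbb C}. \tag{8}
$$

The function $q_1$ has a zero on $G_{\mathbb C}$. Otherwise it would be constant along every coset of a one-parameter unipotent subgroup, and these subgroups generate $G_{\mathbb C}$. Let $Z$ be an irreducible component of its zero set. Taking the residue of (8) along the hypersurface $Z$ gives $\sum_jw_j\operatorname{ord}_Zq_j=0$. So $Z$ is also a component of $\{q_j=0\}$ for some $j\ne1$.

The connected groups $K_1$ and $K_j$ therefore both preserve $Z$. They are distinct, since each has exactly one fixed point in $M$. Irreducibility of the isotropy representation makes the Lie algebra of $K_1$ a maximal subalgebra of $\mathfrak g$. Thus the closed subgroup of $G$ preserving $Z$ is all of $G$. By Zariski density, $Z=G_{\mathbb C}$, a contradiction. ∎

### A.9 Proof of Corollary 11

We use the following theorem of Sontag (2002). Let $f:\Theta\times\Lambda\to\mathbb R$ be real analytic, where $\Theta$ is an analytic manifold of dimension $r$ and $\Lambda$ is a connected analytic manifold. For almost every $(2r+1)$-tuple in $\Lambda$, any two parameters whose values agree on the tuple have the same values on all of $\Lambda$.

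Take $\Theta=M^N\times\mathbb R^N$, $\Lambda=TM$, and

$$
f\big((y,w),(x,\xi)\big)=\Big\langle\xi,\sum_{j=1}^Nw_j\log_x(y_j)\Big\rangle .
$$

Then $r=N(n+1)$. By Fubini's theorem, for almost every tuple of $2r+1$ sources, equality of $m_\rho$ and $m_{\rho'}$ at those sources implies equality everywhere. Since each $\exp_x$ is injective, Theorem 10 finishes the proof. ∎
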